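# Flow Models Encrypt Samplable Data With Short Keys and No Hardness Assumption, on Infinitely Many Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypting a long message under a short key classically requires one-way functions, whose existence is unproved. We study the setting of flow-based data sharing, where the message is a random database and the adversary knows how it was generated. The data may come from any uniform algorithm that meets a polynomial time bound fixed in advance. For every $\gamma>0$, we give a polynomial-time cipher that maps $N$ bits to $N+1$ bits with a key of at most $s+N^{\gamma}$ bits. It is semantically secure against all uniform polynomial-time adversaries holding $s$ bits of side information, up to any prescribed inverse-polynomial error and on an infinite set of lengths. No hardness assumption is used. Tolerating side information five bits longer than a key of at most $N/2$ bits would imply infinitely-often one-way functions. We also show that nearly length-preserving short-key ciphers for such data can resist unbounded adversaries at all large lengths if and only if these functions do *not* exist.

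## 1 Introduction

A data provider who sends a database to an untrusted party would like to protect it with a key much shorter than the data. Two classical results stand in the way of proving that this can be done. Perfect secrecy needs a key as long as the message (Shannon, 1949). Standard security against efficient adversaries, with a shorter key, implies one-way functions and hence $\mathrm P\ne\mathrm{NP}$ (Impagliazzo & Luby, 1989).

Wu, Du and Yuan (2020) proposed a route through generative modeling. They train a flow that maps the data to Gaussian features, rotate the features secretly, and map them back. Their *strong adversary* knows the data distribution and has unlimited computing power. They bound its advantage in locating the rotation by the total variation distance between the features and Gaussian noise. This leaves open whether a good enough flow can be computed, and whether the data are hidden along with the key.

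We show that a failure to compute good flows is as useful as success. Either a single efficient flow works for all data generated within a given time bound, or pseudorandom generators exist on infinitely many lengths. One cipher can use both possibilities. It has three properties:

- **Security:** The ciphertext helps no more than noise in predicting a function of the data, even given $s$ bits of side information.
- **Compactness:** An $N$-bit database is encrypted into $N+1$ bits, with a key of at most $s+N^\gamma$ bits for any chosen $\gamma>0$.
- **Universality:** For any fixed $a$, the same cipher serves every uniform algorithm that samples the data in time $O(N^a)$. It is not told which algorithm was used.

Security holds with no unproved assumption, against uniform adversaries of every polynomial running time (Theorem 1). The error is an inverse polynomial of our choice, and the guarantee covers an infinite set of lengths $N$. The proof gives no bound on the degree of the cipher's polynomial running time, so this is a feasibility result.

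Theorem 2 shows that the limits on side information and sampling time cannot be removed without proving $\mathrm P\neq\mathrm{NP}$. Together, the two theorems also settle when the strong adversary can be defeated. For ciphers that add $O(\log N)$ bits, this is possible at all large lengths exactly when infinitely-often one-way functions do not exist (Corollary 1). In that case we also obtain the Integrity property sought by Wu et al.: for efficiently samplable model families, the ciphertext can itself be a training set (Theorem 3).

## 2 Related Work

Entropic security (Russell & Wang, 2002; Dodis & Smith, 2005) hides all functions of a message from unbounded adversaries. To cover all messages of min-entropy $H$, the key must have about $N-H$ bits. For a redundant database, this is linear in its size. We use the small-bias pad of these papers, and Lemma 6 is a variant of their Fourier analysis.

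Removing redundancy before encrypting goes back to Shannon (1949). The closest work to ours is by Ryabko (2021; 2022; 2023), who combines compression, randomization and entropic security. He obtains short keys for known distributions, for Markov chains, and for families with a good universal code. Honey encryption (Juels & Ristenpart, 2014; Jaeger et al., 2016) also starts from an encoder adapted to the distribution. These schemes are efficient only when the encoder is. Agrikola et al. (2020) study encoders for all samplable distributions under cryptographic assumptions.

Without one-way functions, samplable data can be predicted and compressed (Impagliazzo & Levin, 1990; Haitner et al., 2023; Hirahara et al., 2024). Our flow follows Hirahara et al. in running arithmetic coding on a randomized predictor, with rounding in the style of Saks and Zhou (1999). Combining all short programs is an idea of Levin (1987). Case distinctions on one-way functions have given unconditional theorems about zero knowledge (Vadhan, 2006). To our knowledge, the unconditional cipher and the characterization in Corollary 1 are new.

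In machine learning, Carlini et al. (2021) prove barriers to private instance encoding. Segalini et al. (2026) bound the reconstruction error under a secret rotation, assuming an ideal Gaussian encoder. Our main theorem makes no assumption about the quality of a trained model.

## 3 Preliminaries

Logarithms have base two, and $U_L$ is uniform on $\{0,1\}^L$. An algorithm is *efficient* if it is uniform, randomized and polynomial-time. Algorithms receive $1^N$ as an extra input. All length parameters are polynomially bounded and computable in polynomial time.

**Definition 1 (Source).** A source of exponent $a$ is a deterministic algorithm $S$ that maps uniform coins $w\in\{0,1\}^{N^a}$ to a database $X=S(w)\in\{0,1\}^N$ in time $O(N^a)$.

For example, a source may draw the weights of a generative model and then draw many records from that model.

**Definition 2 (Cipher).** A cipher is a pair of efficient algorithms $Enc,Dec$, with $\kappa$-bit keys and $M$-bit ciphertexts, such that $\Pr[Dec_k(Enc_k(x))\neq x]\le 2^{-N}$ for every key $k$ and every $x\in\{0,1\}^N$.

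The key $K$ is uniform and independent of $w$. It is used once, for the whole database.

### 3.1 Total variation distance

We write $\delta(P,Q)=\max_A|P(A)-Q(A)|$. For a distribution on strings, $P(1\mid u)$ is the probability that the prefix $u$ is followed by a 1.

**Lemma 1.** For distributions $P,Q$ on $\{0,1\}^N$,

(a) $P\{x:P(x)>2Q(x)\}\le2\delta(P,Q)$;

(b) $\delta(P,Q)\le\sum_{i=1}^N\mathbb E_{x\sim P}\,|P(1\mid x_{<i})-Q(1\mid x_{<i})|$.

*Proof.* On the set in (a) we have $P-Q\ge P/2$. For (b), couple the two strings optimally, one bit at a time. The $i$-th term bounds the probability that they first disagree at bit $i$. ∎

### 3.2 Flow model

Let $q$ be a distribution on $\{0,1\}^N$. Cut $[0,1)$ into half-open intervals $I(x)$ of length $q(x)$, in lexicographic order. Sending $x$ to a uniform point of $I(x)$ is invertible and turns $q$ into the uniform distribution. This is arithmetic coding, the discrete form of an autoregressive flow. We can compute $I(x)$, or find $x$ from a point of $I(x)$, one bit at a time. This uses only the probabilities of the prefixes $x_{<i}0$ and $x_{<i}1$.

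Our next-bit probabilities will be acceptance probabilities of randomized programs, which the sender and receiver can only estimate. A shared random shift makes them agree. Fix a power of two $T$, and put $\tau=1/(8T^2)$. For $\sigma\in\{0,\dots,T-1\}$, define
$$\mathrm{rd}_\sigma(t)=\frac1T\left\lfloor Tt+\frac{\sigma}{T}\right\rfloor .$$
This maps $[0,1]$ to itself and moves each point by at most $1/T$. Call $t$ *safe* for $\sigma$ if it is more than $2\tau$ away from every jump of $\mathrm{rd}_\sigma$.

**Lemma 2.** If $t$ is safe, all numbers within $2\tau$ of $t$ have the same rounding. Each $t$ is unsafe for at most one $\sigma$.

*Proof.* The first claim is immediate. The jumps are the points $i/T^2$ with $i\equiv-\sigma\pmod T$, and an interval of length $4\tau$ contains at most one multiple of $1/T^2$. ∎

An *estimate* of an acceptance probability is the average of $128NT^4$ independent runs. It is *accurate* if its error is at most $\tau$. By Hoeffding's inequality, it is inaccurate with probability at most $2e^{-4N}$.

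**Definition 3 (Universal flow).** Fix an integer $c$, and set $J=\lceil\log N\rceil$ and $T=2^{cJ}$. Let $\Pi_1,\Pi_2,\dots$ be a standard enumeration of randomized programs. Let $\pi_j(u)$ be the probability that $\Pi_j(1^N,u)$ outputs 1 within $N^c$ steps. Define distributions on $\{0,1\}^N$ by
$$q_{j,\sigma}(1\mid u)=\mathrm{rd}_\sigma(\pi_j(u)),\qquad q_\sigma=\frac1J\sum_{j=1}^Jq_{j,\sigma}.$$
The universal flow uses the intervals $I(x)$ of $q_\sigma$.

### 3.3 Encryption Algorithm

In place of a rotation, we add a secret string to the feature. A random string $B\in\{0,1\}^L$ has *bias* at most $\beta$ if $|\mathbb E(-1)^{\langle\xi,B\rangle}|\le\beta$ for all $\xi\ne0$.

**Lemma 3 (Alon et al., 1992).** There is a map $B:\{0,1\}^{2r}\to\{0,1\}^L$, computable in time polynomial in $r$ and $L$, such that $B(U_{2r})$ has bias at most $(L-1)2^{-r}$.

Fix an integer $d\ge2$ and a side-information budget $s=s(N)$. We use Lemma 3 with $L=N+1$ and $r=\lceil s/2\rceil+cJ$. Put $\ell=\lceil N^{1/d}\rceil$. For $k\in\{0,1\}^\ell$, let $G_j(k)$ be the output of $\Pi_j(1^N,k)$ after at most $N^c$ steps with an all-zero random tape, cut or padded to $N+1$ bits.

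> **Algorithm 1: Encryption of a database**
>
> **Input:** $x\in\{0,1\}^N$.
>
> **Key:** a shift $\sigma$, a seed $k_0\in\{0,1\}^{2r}$, and seeds $k_1,\dots,k_J\in\{0,1\}^\ell$.
>
> 1. Estimate $\pi_j(x_{<i})$ for all $j\le J$ and $i\le N$.
> 2. If all estimates are safe, compute $I(x)$ from their rounded values, and let $\nu$ be the number of multiples of $2^{-N}$ in it. Otherwise set $\nu=0$.
> 3. If $\nu\ge1$, choose uniformly among the first $2^{\lfloor\log\nu\rfloor}$ of these multiples. Let $R$ be a 0 followed by its $N$ binary digits. If $\nu=0$, let $R$ be a 1 followed by $x$.
> 4. Output $R\oplus B(k_0)\oplus G_1(k_1)\oplus\dots\oplus G_J(k_J)$.

The receiver removes the pads. If $R$ starts with 1, it reads off $x$. Otherwise it finds $x$ bit by bit, using its own rounded estimates.

Suppose the sender's estimates are safe, and both parties' estimates along the prefixes of $x$ are accurate. By Lemma 2, both parties then use the true values of $q_\sigma$. So decryption fails with probability at most $4NJe^{-4N}\le2^{-N}$. Algorithm 1 is therefore a cipher, with $M=N+1$ and
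$$\kappa=cJ+2r+J\ell=s+O(N^{1/d}\log N).$$
For $d>1/\gamma$ and large $N$, this is at most $s+N^\gamma$.

### 3.4 Adversary and one-way functions

We use semantic security (Goldwasser & Micali, 1984) in its uniform form (Goldreich, 1993), with a bound on the side information.

**Definition 4 (Adversary).** An adversary $\mathcal A$ has a string-valued target $V(w)$. It first asks $s$ yes/no questions about the coins $w$ of the source. It then receives an $M$-bit string and guesses $V(w)$. Its *advantage* is
$$\big|\Pr[\mathcal A\text{ is right given }Enc_K(S(w))]-\Pr[\mathcal A\text{ is right given }U_M]\big|.$$
A *strong* adversary has no computational limits on its target, questions or guess. An *efficient* adversary is an efficient algorithm that poses its questions as circuits and has a polynomial-time computable target.

The adversary may depend on the source and on the cipher.

**Definition 5 (io-OWF).** A polynomial-time function $f$ is an *infinitely-often one-way function* if, for every efficient algorithm and every $j$, the probability that the algorithm finds a preimage of $f(U_\ell)$ is below $\ell^{-j}$ for infinitely many $\ell$.

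We need the standard infinitely-often forms of two classical theorems.

**Lemma 4.**

(a) (Impagliazzo & Luby, 1989.) Suppose io-OWFs do not exist. Let $g$ be a polynomial-time function of $1^N$ and a uniform string $w$ of polynomial length. For every $j$ there is an efficient $\mathcal I$ such that $(\mathcal I(g(w)),g(w))$ is within distance $N^{-j}$ of $(w,g(w))$ for all large $N$.

(b) (Håstad et al., 1999.) Suppose io-OWFs exist. For every polynomial output length there is a polynomial-time generator $G$ on $\ell$-bit seeds with the following property. For every efficient test and every $j$, the advantage in telling $G(U_\ell)$ from uniform is below $\ell^{-j}$ for infinitely many $\ell$.

The lengths in (b) can be chosen independently of the test.

**Lemma 5.** In Lemma 4(b), there is one infinite set $\Lambda_G$ on which every efficient test has negligible advantage.

*Proof.* Enumerate the efficient tests and fix $j$. Suppose that, for every large $\ell$, one of the first $j$ tests has advantage at least $\ell^{-j}$. A new test can estimate their signed advantages to within $\ell^{-j}/4$, with exponentially small failure probability. It then runs the best one, reversing the answer if needed. Its advantage exceeds $\ell^{-j-1}$ for all large $\ell$, a contradiction. So we can choose $\ell_j>\ell_{j-1}$ at which the first $j$ tests all have advantage below $\ell_j^{-j}$. Take $\Lambda_G=\{\ell_1,\ell_2,\dots\}$. ∎

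## 4 Main Theorem

We state the main theorem and its limits first. Section 4.1 treats features that are already nearly uniform, Section 4.2 treats general sources, and Section 4.3 proves the limits.

**Theorem 1 (Main Theorem).** Fix integers $a,b\ge1$ and $d\ge2$, and a budget $s$. For every sufficiently large constant $c$, there is an infinite set $\Lambda$ of lengths such that the following holds for Algorithm 1.

*For every source of exponent $a$ and every efficient adversary with $s$ questions, the advantage is at most $N^{-b}$ for all large $N\in\Lambda$.*

More precisely:

(i) If io-OWFs do not exist, $\Lambda$ contains all lengths and the bound holds for strong adversaries. This remains true without the pads $G_j$, when the key has $s+O(\log N)$ bits.

(ii) If io-OWFs exist, every efficient adversary has negligible advantage on $\Lambda$. This remains true without the pad $B$.

The constant $c$ is chosen before the adversary, which may run much longer than the cipher.

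Suppose $s\ge N^\gamma$ and $d>1/\gamma$. Keeping only the pads needed in the true case gives a cipher with $\kappa\le s+O(\log N)$. Part (ii) of the next theorem shows that this is within $O(\log N)$ bits of the point where one-way functions become necessary.

**Theorem 2 (Limits).** Consider any cipher with $\kappa\le N/2$ for large $N$.

(i) Suppose io-OWFs exist and $M\le N+O(\log N)$. On one fixed source, independent of the cipher, a strong adversary with no questions has advantage at least $1/3$ for infinitely many $N$.

(ii) Suppose io-OWFs do not exist. On the uniform source, an efficient adversary with $\kappa+5$ questions recovers the whole database with advantage at least $1/3$ for all large $N$.

(iii) Suppose $\mathrm P=\mathrm{NP}$. On some source, whose exponent depends on the cipher, an efficient adversary with no questions has advantage at least $1/3$ for all large $N$.

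Combining Theorem 1(i) for $s=0$ with Theorem 2(i) gives the following.

**Corollary 1.** The following are equivalent.

1. Infinitely-often one-way functions do not exist.
2. For every $a$ there is a cipher with $\kappa\le N/2$ and $M\le N+O(\log N)$ for large $N$ such that, on each source of exponent $a$, strong adversaries with no questions have advantage below $1/3$ for all large $N$.

### 4.1 Proof of the simple case

Suppose first that no feature value is much more likely than under the uniform distribution. This is weaker than closeness in total variation, and it is all that we need.

**Lemma 6.** Let $w$, a feature $R\in\{0,1\}^L$ and an event $\mathcal G$ have any joint distribution satisfying
$$\Pr[\mathcal G,\ R=\rho]\le\Delta2^{-L}\quad\text{for all }\rho.$$
Let $B$ be independent of them, with bias at most $\beta$. Then every strong adversary with $s$ questions satisfies
$$\big|\Pr[\mathcal G,\ \mathcal A\text{ is right given }R\oplus B]-\Pr[\mathcal G,\ \mathcal A\text{ is right given }U_L]\big|\le\beta\sqrt{2^s\Delta}.$$

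*Proof.* Fix the adversary's coins. The answers to its questions form a function $Z(w)\in\{0,1\}^s$. Put
$$\mu_{z,v}(\rho)=\Pr[\mathcal G,\ Z=z,\ V=v,\ R=\rho].$$
Let $A_{z,v}$ be the set of strings on which the adversary guesses $v$ after hearing $z$. Let $D$ be convolution with the law of $B$, minus convolution with the uniform law. The characters of $\{0,1\}^L$ diagonalize $D$, so its $\ell_2$ operator norm is at most $\beta$. The difference to be bounded is
$$\Big|\sum_{z,v}\langle D\mu_{z,v},\mathbf 1_{A_{z,v}}\rangle\Big|\le\beta\Big(\sum_{z,v}\|\mu_{z,v}\|_2^2\Big)^{1/2}\Big(\sum_{z,v}|A_{z,v}|\Big)^{1/2}.$$
The first sum on the right is at most $\sum_\rho\Pr[\mathcal G,R=\rho]^2\le\Delta2^{-L}$. For each $z$ the sets $A_{z,v}$ are disjoint, so the second sum is at most $2^{s+L}$. ∎

### 4.2 Proof of the general case

The idea is that one source dominates all sources of exponent $a$. Without one-way functions, some program predicts its next bit, and that program eventually appears in Definition 3. The universal flow then puts every source of exponent $a$ in the situation of Lemma 6. We first construct the predictor, in a form that we also use in Section 5.

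**Lemma 7.** Suppose io-OWFs do not exist, and let $(\zeta,X)$ be efficiently samplable with $X\in\{0,1\}^N$. For every $j$ there is an efficient program whose acceptance probability $\pi$ satisfies, for all large $N$,
$$\sum_{i=1}^N\mathbb E\,\big|\pi(\zeta,X_{<i})-\Pr[X_i=1\mid\zeta,X_{<i}]\big|\le N^{-j}.$$

*Proof.* Let $w$ be the sampler's coins, and let $i$ be uniform on $\{1,\dots,2^J\}$. Apply Lemma 4(a), with error $N^{-j-2}$, to $g(i,w)=(i,\zeta,X_{<i})$. For $i>N$, let $g$ output only $i$.

On input $(\zeta,u)$, the program sets $i=|u|+1$ and inverts $(i,\zeta,u)$. It outputs bit $i$ of the string generated by the coins it found. Applying a function cannot increase total variation distance, so $2^{-J}$ times the displayed sum is at most $N^{-j-2}$. Finally, $2^J\le2N$. ∎

*Proof of Theorem 1(i).* The pads $G_j(k_j)$ are independent of everything else, and an adversary could add them to its input itself. We may therefore omit them.

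**Step 1: the flow fits every source.** Define a distribution $Q$ as follows. Choose $j$ uniformly from $\{1,\dots,2^J\}$, and run $\Pi_j$ for $N^{a+1}$ steps on $1^N$ and $N^a$ uniform bits. Return its output if that is an $N$-bit string, and $0^N$ otherwise. This distribution is efficiently samplable. The law $P$ of any fixed source of exponent $a$ satisfies $P\le2NQ$ for all large $N$.

Lemma 7, with $\zeta$ empty, gives a predictor $\Pi_{j^*}$ for $Q$ with total error $N^{-b-3}$. Take $c\ge b+4$ large enough that it halts within $N^c$ steps. This choice depends only on $a$ and $b$. For large $N$ we have $j^*\le J$, and Lemma 1(b) gives, for every $\sigma$,
$$\delta(Q,q_{j^*,\sigma})\le N^{-b-3}+N/T\le2N^{-b-3}.$$
By Lemma 1(a), the set where $Q>2q_{j^*,\sigma}$ has $P$-probability at most $8N^{-b-2}$. Outside that set,
$$P(x)\le4NJ\,q_\sigma(x)\le4N^2q_\sigma(x).\tag{1}$$

**Step 2: the good event.** Let $\mathcal G$ be the event that $X$ satisfies (1) and all of the sender's estimates are accurate and safe. The estimates are independent of $\sigma$. By Lemma 2, the probability that one of them is unsafe is at most $NJ/T\le N^{-b-2}$. The probability that one is inaccurate is at most $2^{-N}$. Hence $\Pr[\mathcal G^c]\le10N^{-b-2}$ for large $N$.

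**Step 3: the feature is spread out.** Condition on $\sigma$. On $\mathcal G$, the sender computes the true interval $I(X)$.

Suppose $\rho$ starts with 0. Only one $x$ can produce $\rho$ on $\mathcal G$, because the intervals are disjoint. For that $x$, the number of choices in step 3 of the algorithm is
$$2^{\lfloor\log\nu\rfloor}\ge(\nu+1)/2\ge2^{N-1}q_\sigma(x).$$
By (1), $\Pr[\mathcal G,R=\rho\mid\sigma]\le8N^22^{-N}$.

Suppose $\rho$ is a 1 followed by $x$. On $\mathcal G$, this value occurs only if $I(x)$ contains no multiple of $2^{-N}$. Then $q_\sigma(x)<2^{-N}$, and (1) bounds the probability by $4N^22^{-N}$.

Averaging over $\sigma$, we see that Lemma 6 applies with $L=N+1$ and $\Delta=16N^2$. The bias of $B(k_0)$ is at most $N^{1-c}2^{-s/2}$. The advantage is therefore at most
$$\Pr[\mathcal G^c]+4N^{2-c}\le14N^{-b-2}\le N^{-b}.\qquad∎$$

*Proof of Theorem 1(ii).* Let $G$ be the generator of Lemma 4(b) with output length $\ell^d+1$. Put $\Lambda=\{\ell^d:\ell\in\Lambda_G\}$. If $c$ is large enough, there is a fixed $j^*$ such that $j^*\le J$ and $G_{j^*}=G$ for all large $N\in\Lambda$.

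Given a source and an efficient adversary, build the following test. It samples $w$ and the key, and answers the adversary's questions. It encrypts $S(w)$ with its challenge string in place of $G_{j^*}(k_{j^*})$, and accepts if the adversary guesses $V(w)$.

A pseudorandom challenge gives the real ciphertext. A uniform challenge gives a uniform string independent of $w$. So the test has the same advantage as the adversary, and this is negligible on $\Lambda$ by Lemma 5. ∎

One of the two cases holds, which proves the unconditional statement.

### 4.3 Proof of the limits

*Proof of Theorem 2(i).* A short ciphertext leaves little room for randomness when the plaintext is uniform. We show that this can be tested efficiently, so it must also be true when the plaintext is pseudorandom.

Let $G$ be the generator of Lemma 4(b) with output length $\ell^2$. The source flips a fair coin $V$, which is the target. It outputs $U_N$ if $V=0$, and the first $N$ bits of $G(U_{\lceil\sqrt N\rceil})$ if $V=1$. We consider large $N=\ell^2$ with $\ell\in\Lambda_G$.

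Write $\phi_{k,x}(y)=\Pr[Enc_k(x)=y]$, and put $\alpha=2^{N-M}/100$. For uniform $X$ and $Y=Enc_k(X)$,
$$\Pr[Dec_k(Y)=X,\ \phi_{k,X}(Y)\le\alpha]\le\alpha2^{-N}\sum_{x,y}\Pr[Dec_k(y)=x]\le0.01.\tag{2}$$
The same count, using $\phi\le1$, shows that every set $W$ of ciphertexts satisfies
$$\Pr[Y\in W]\le(|W|+1)2^{-N}.\tag{3}$$

Consider the following test on input $x$. Draw a key $k$ and a ciphertext $y=Enc_k(x)$. Encrypt $x$ another $t=\lceil5/\alpha\rceil$ times under $k$, and accept if $y$ appears again. The test is efficient because $M-N\le O(\log N)$. By (2), it accepts a uniform string with probability at least $(0.99-2^{-N})(1-e^{-5})>0.98$. It therefore accepts $G(U_\ell)$ with probability at least $0.97$.

Let $W$ be the set of $y$ such that $\phi_{k,G(z)}(y)\ge1/(100t)$ for some $k$ and $z$. Then
$$|W|\le100t\,2^{\kappa+\ell}=o(2^N).$$
On an input $G(z)$, a first ciphertext outside $W$ appears again with probability at most $0.01$. So when $V=1$, the ciphertext lies in $W$ with probability at least $0.96$. When $V=0$, this probability is $o(1)$ by (3).

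A strong adversary who checks membership in $W$ guesses $V$ with probability at least $0.98-o(1)$. Given noise, it succeeds with probability $1/2$. ∎

*Proof of Theorem 2(ii).* This is a form of the argument of Impagliazzo and Luby (1989). The adversary draws a uniform matrix $H\in\mathbb F_2^{(\kappa+5)\times N}$ and asks for $HX$. Its view is $(H,HX,Y)$, where $Y$ is the ciphertext.

An unbounded procedure can decrypt $Y$ under every key and return a candidate consistent with $HX$. The list of candidates is independent of $H$, so this fails with probability at most $2^{-N}+2^{-5}\le1/16$. Thus $\mathbb E\max_x\Pr[X=x\mid\text{view}]\ge15/16$. A sample from the posterior of $X$ therefore equals $X$ with probability
$$\mathbb E\sum_x\Pr[X=x\mid\text{view}]^2\ge(15/16)^2.$$
Apply Lemma 4(a) to the map from all the coins of the experiment to the view. It draws such a sample efficiently, up to error $1/N$. Given noise instead of $Y$, any adversary succeeds with probability at most $2^{\kappa+5-N}=o(1)$. ∎

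*Proof of Theorem 2(iii).* Say that a ciphertext $y$ and decryption coins $\omega$ *admit* $x$ if $Dec_k(y;\omega)=x$ for some key $k$. If $\mathrm P=\mathrm{NP}$, this is decidable in polynomial time.

Let $\psi(x)$ be the probability that $Enc_K(0^N)$ and uniform $\omega$ admit $x$. Since $\sum_x\psi(x)\le2^\kappa$, some $x$ has $\psi(x)\le2^{-N/2}$. Counting within a factor of two can be done in the polynomial hierarchy (Stockmeyer, 1985), which has collapsed to P. So a deterministic polynomial-time algorithm finds an $x^*$ with $\psi(x^*)\le1/4$.

The source outputs $0^N$ or $x^*$ according to a fair coin, which is the target. The adversary draws $\omega$ and checks whether its input admits $x^*$. It succeeds with probability at least $7/8-2^{-N}$ given the ciphertext, and with probability $1/2$ given noise. ∎

## 5 Applications

We now return to databases of independent records. A *model family* consists of two efficient algorithms with input $1^m$. The first draws parameters $\theta\in\{0,1\}^{p}$, where $p=p(m)$. The second uses $\theta$ to draw an $m$-bit record from a distribution $\mathcal D_\theta$.

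For a polynomial $n=n(m)$, the database $X\sim\mathcal D_\theta^n$ is a source with $N=nm$. We pad with zeros at intermediate lengths. The provider sees only $X$, and all guarantees are averaged over $\theta$.

### 5.1 Adversaries that know the distribution

An adversary can spend $p$ questions to learn $\mathcal D_\theta$ exactly. Its other $s-p$ questions can reveal known records, quantized gradients, or a candidate record for membership inference.

Since $N$ is polynomial in $m$, we can choose $d$ so that the key in Theorem 1 has at most $s+m$ bits. The key then has the size of the model, plus the extra leakage, plus one record, however large the fixed polynomial $n$ is. Against efficient adversaries, the guarantee holds unconditionally on infinitely many lengths. If io-OWFs do not exist, it holds against strong adversaries at all large lengths.

### 5.2 Training on the ciphertext

Algorithm 1 outputs noise. Following Wu et al., we can map the encrypted feature back through a flow to obtain training records.

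**Theorem 3.** Suppose io-OWFs do not exist. Fix a model family, polynomials $n$ and $s\ge p$, and an error $\varepsilon=N^{-b}$. There is an efficient algorithm, with a key of $s+O(\log N)$ bits, that maps $X$ to a header $h$ of $p+O(\log N)$ bits, a database $\hat X$ of $n$ records, and an integer tag $t$. For all large $m$ it has these properties.

(a) **Invertibility.** With probability at least $1-\varepsilon$, the tag has $O(m\sqrt{n\log N})$ bits and the key holder efficiently recovers $X$ from $(h,\hat X,t)$.

(b) **Security.** For every strong adversary with $s$ questions who sees $(h,\hat X,t)$, there is one with the same target and questions who sees only $h$ and whose success probability is smaller by at most $\varepsilon$.

(c) **Integrity.** For every learning algorithm and every loss with values in $[0,1]$, training on $\hat X$ instead of $X$ increases the expected test loss under $\mathcal D_\theta$ by at most $\sqrt{2p/n}+\varepsilon$.

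*Proof.* Call an error *small* if it can be made less than any fixed inverse polynomial, at polynomial cost in time and $O(\log N)$ cost in key and header length. Only a constant number of small errors will occur. We first describe an idealized algorithm, and implement it at the end.

**Construction.** Draw $\theta'$ from the posterior of $\theta$ given $X$, and write $P'=\mathcal D_{\theta'}^n$. Then $(\theta',X)$ has the same law as $(\theta,X)$. Take the predictor $\pi$ of Lemma 7 for this pair. Choose a uniform public shift $\sigma$, and define
$$q(1\mid u)=\mathrm{rd}_\sigma(\pi(\theta',u)).$$
By Lemma 1(b), $\mathbb E\,\delta(P',q)$ is small.

Let $L=\lceil\log(1/q(X))\rceil$, and output a fixed failure value if $L>2N$. Otherwise set $h=(\theta',\sigma,L)$. The interval $I(X)$ contains a multiple of $2^{-L}$. Let $R2^{-L}$ be the first one, and regard $R$ as an $L$-bit string. Take $B$ from Lemma 3 with output length $2N$ and $r=\lceil s/2\rceil+O(\log N)$. Put
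$$C=R\oplus B_{\le L},\qquad z=(C+\omega)2^{-L},$$
where $\omega$ is uniform on $[0,1)$. Let $\hat X$ be the string with $z\in I(\hat X)$, and let
$$t=C-\lfloor2^L\min I(\hat X)\rfloor.$$
All interval endpoints are multiples of $T^{-N}$, so polynomially many bits of $\omega$ suffice. The receiver recovers $C$ from $(h,\hat X,t)$, then $R$, and then $X$.

**Security.** Let $\mathcal G$ be the event that $P'(X)\le2q(X)$ and $L\le2N$. Its complement has small probability, by Lemma 1(a) and the bound $\Pr[P'(X)<2^{1-2N}]\le2^{1-N}$.

If $L=l$, then $q(X)<2^{1-l}$. Since the intervals are disjoint,
$$\Pr[\mathcal G,\ L=l,\ R=\rho\mid\theta',\sigma]\le4\cdot2^{-l}.$$
Apply Lemma 6 conditionally on $(\theta',\sigma)$ to each event $\mathcal G\cap\{L=l\}$, and sum over $l\le2N$. This shows that replacing $C$ by $U_L$ changes the adversary's success probability by a small amount. After the replacement, the output can be simulated from $h$ alone. This proves (b).

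Now take a constant target and questions that reveal $\theta$. The same bound shows that the replacement changes the law of $(\theta,h,\hat X,t)$ by a small amount in total variation. After the replacement $z$ is uniform, so $\hat X$ has law $q$ given $(\theta,X,h)$. Up to a small error, we may thus treat $\hat X$ as a fresh sample $X'\sim P'$ in any event determined by $(\theta,h,\hat X,t)$.

**Tag length.** By construction,
$$0\le t\le2^Lq(\hat X)+1\le2q(\hat X)/q(X)+1.$$
After the replacement, Lemma 1(a) gives $q(\hat X)\le2P'(\hat X)$ except with small probability. On $\mathcal G$ we then have $t\le8P'(X')/P'(X)+1$.

Given $\theta'$, the logarithm of this ratio is a sum of $n$ independent differences of identically distributed terms $\log(1/\mathcal D_{\theta'}(x))$. Each such term exceeds $2m$ with probability at most $2^{-m}$. Truncating at $2m$ and applying Hoeffding's inequality bounds the sum by $O(m\sqrt{n\log N})$, except with small probability. This proves (a).

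**Integrity.** Let $x_1,x_2,\dots$ be independent records from $\mathcal D_\theta$, of which the first $n$ form $X$. The conditional mutual informations
$$\mathrm I(\theta;x_{i+1}\mid x_{\le i})=\mathrm H(x_{i+1}\mid x_{\le i})-\mathrm H(x_1\mid\theta)$$
are nonincreasing in $i$ and sum to at most $p$ bits. So the term with $i=n$ is at most $p/n$.

By Pinsker's inequality, the expected distance from $\mathcal D_\theta$ to the law of $x_{n+1}$ given $X$ is at most $\sqrt{p/(2n)}$. The same holds for $\mathcal D_{\theta'}$. Hence $\mathbb E\,\delta(\mathcal D_\theta,\mathcal D_{\theta'})\le\sqrt{2p/n}$.

The pair $(\theta',X')$ has the same law as $(\theta,X)$. Training on $X'$ and testing on $\mathcal D_{\theta'}$ therefore gives exactly the original expected loss. Changing the test distribution to $\mathcal D_\theta$ adds at most $\sqrt{2p/n}$. This proves (c).

**Implementation.** Lemma 4(a), applied to $w\mapsto X$, samples $\theta'$ efficiently up to a small error. Both parties need $\pi(\theta',\cdot)$ only on the prefixes of $X$ and $\hat X$, and they use rounded estimates there.

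The pairs $(\theta',X)$ and $(\theta',X')$ are independent of $\sigma$. By Lemma 2, the true values along either string are all safe except with probability $N/T$. This transfers to $\hat X$ with a small error, because it is an event determined by $(h,\hat X)$. Accurate estimates of safe values round correctly. So the implemented and idealized algorithms agree except with small probability. ∎

The header may reveal information about the data, and (b) says that the rest of the output adds almost nothing to it. Models trained on $\hat X$ work on the original distribution, as in the generative-model application of Wu et al. Their Specificity property asks for the opposite behavior, and we do not obtain it.

## 6 Conclusion

We turned flow-based encryption into a short-key cipher for samplable data whose security, with inverse-polynomial error and on infinitely many lengths, needs no hardness assumption. One-way functions become necessary once the side information exceeds the key length by a few bits. For nearly length-preserving ciphers, their absence is exactly what security against the strong adversary requires. It remains open whether the unconditional guarantee can have negligible error or cover all large lengths, and whether Theorem 2(i) extends to much longer ciphertexts.
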